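# Dimension doubling in pointwise estimation with a varying index space

Claude

*Autonomous unpublished manuscript*

We estimate, at a given point, a Hölder function of $d$ variables that is constant on some affine subspace of codimension $m$ through every point. The subspaces are unknown and may vary arbitrarily. An oracle that rotates its kernel separately at each point attains the $m$-dimensional rate. We prove that an estimator can match this rate, up to logarithms, if and only if $m=1$. In general the dimension roughly doubles. The rate of dimension $\min(d,2m)$ is always attainable up to a logarithm, and for smoothness at most one no estimator beats the rate of dimension $\min(d,2m-3)$.

## 1. Introduction

Suppose that we observe
$$Y(\mathrm dt)=F(t)\,\mathrm dt+\varepsilon W(\mathrm dt),\qquad t\in\mathcal D,$$
where $\mathcal D\subset\mathbb R^d$, $d\ge2$, is a bounded open box and $W$ is the Wiener sheet. The target is the value of $F$ at a fixed $x\in\mathcal D$, and the risk is
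$$\mathcal R_r[\tilde F;F]=\{\mathbb E_F|\tilde F(x)-F(x)|^r\}^{1/r},\qquad r\ge1 .$$

Goldenshluger and Lepski (2008) introduced a rule that selects, at each point, among all rotations of an anisotropic kernel. They applied it to single index functions, for which one rotation suits all points. Since the selection is pointwise, it is natural to ask what happens when the right rotation changes from point to point.

*Local index structure.* Let $U$ be the closed ball with centre $x$ and radius $\varrho\le1$, and assume that the concentric ball of radius $2\varrho$ lies in $\mathcal D$. Affine subspaces will be called *flats*. Let $1\le m\le d-1$.

We say that $F$ has *index $m$ at* $y\in U$ if $F$ is constant on $\Pi\cap U$ for some flat $\Pi\ni y$ of codimension at most $m$. Put
$$\mathbb S_m^\circ=\{F\in \mathbb C(U): F\text{ has index }m\text{ at }x\},$$
$$\mathbb S_m=\{F\in \mathbb C(U): F\text{ has index }m\text{ at every }y\in U\}.$$

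**Example 1.** Every continuous multi-index function $f(At)$, with $A$ an $m\times d$ matrix, belongs to $\mathbb S_m$.

**Example 2.** So does every continuous function of the nearest-point projection onto an $m$-dimensional manifold, if $U$ lies within its reach. The flats are the normal spaces.

*Objective of the paper.* Let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha>0$. The ball $\mathbb H=\mathbb H(\alpha,L)$ consists of the functions on $\mathcal D$ whose derivatives of orders $0,\dots,\lfloor\alpha\rfloor$ are bounded by $L$, those of top order being $(\alpha-\lfloor\alpha\rfloor)$-Hölder with constant $L$. The rates of dimension $q$ are
$$\varphi_\varepsilon(q)=\varepsilon^{2\alpha/(2\alpha+q)},\qquad \psi_\varepsilon(q)=\big(\varepsilon\sqrt{\ln(1/\varepsilon)}\big)^{2\alpha/(2\alpha+q)} .$$

If $F\in\mathbb H\cap\mathbb S_m^\circ$ and the flat through $x$ is known, take a product kernel of high order with a fixed bandwidth along the flat and bandwidth $h$ across it. Its bias is $O(h^\alpha)$ and its variance is $O(\varepsilon^2h^{-m})$. Thus the rotated kernels always contain one with risk $O(\varphi_\varepsilon(m))$. We ask whether any estimator can imitate this oracle, and we obtain the following answers.

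(i) *Structure at the target point.* On $\mathbb H\cap\mathbb S_m^\circ$ the minimax rate is $\psi_\varepsilon(2m)$ if $2m<d$, and $\varphi_\varepsilon(d)$ otherwise.

(ii) *Structure at every point.* On $\mathbb H\cap\mathbb S_1$ the minimax rate is $\psi_\varepsilon(1)$, exactly as in the single index model. For every $m\ge2$ a power of $\varepsilon$ is lost. If $\alpha\le1$, assuming the structure everywhere rather than at $x$ alone saves at most three dimensions, whatever $m$ and $d$ are.

(iii) *Approximate structure.* If the risk bound must tolerate small uniform departures from $\mathbb S_m$, then for every $\alpha$ at most one dimension can be saved.

Section 2 contains two deterministic inequalities. Section 3 turns them into an estimator and discusses earlier work. Section 4 states the minimax results. Proofs are given in Sections 5 and 6 and in the Appendix.

## 2. Preliminaries

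The letters $c,C$ denote positive constants independent of $\varepsilon$ and $F$, and $\varepsilon$ is assumed small enough throughout. We write $\|\cdot\|_\infty$ for the uniform norm on $U$, and $\Delta(F,\mathbb S)=\inf_{G\in\mathbb S}\|F-G\|_\infty$.

*Norms defined by flats.* For $1\le q<d$ let
$$\|D\|_{(q)}=\sup_T\Big|\int_TD\Big|,$$
where $T$ runs over all $(d-q)$-dimensional parallelepipeds in $U$, equipped with surface measure. For $q=d$ the sets $T$ are points, so $\|D\|_{(d)}=\|D\|_\infty$. In all cases $\|D\|_{(q)}\le2^d\|D\|_\infty$.

Every Hölder function can be estimated in $\|\cdot\|_{(q)}$ at the rate $\psi_\varepsilon(q)$. Structure is needed only to pass from this norm to the value at $x$. The relevant condition on a non-empty set $\mathbb S\subset\mathbb C(U)$ is the following.

**(S)** *There is a constant $C_*$ such that $|F(x)-G(x)|\le C_*\|F-G\|_{(q)}$ for all $F,G\in\mathbb S$.*

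**Proposition 1.** *The set $\mathbb S_m^\circ$, and hence $\mathbb S_m$, satisfies* (S) *with $q=d\wedge2m$.*

**Proposition 2.** *The set $\mathbb S_1$ satisfies* (S) *with $q=1$.*

In both cases $C_*$ depends only on $d$ and $\varrho$. The proofs are in the Appendix.

*Remark 1.* Proposition 1 only uses that two flats through $x$ meet in codimension at most $2m$. Proposition 2 uses that hyperplanes carrying different values cannot cross. This forces the averaging operations along the hyperplanes of $F$ and of $G$ to commute approximately.

## 3. Estimation procedure and upper bound

Fix $\mathbb S$ and $q$ satisfying (S).

### 3.1. Majorant

Let $K\in C^\infty(\mathbb R^d)$ be supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,l$. Put $K_h=h^{-d}K(\cdot/h)$. For $h$ in $\mathcal H=\{2^{-i}\varrho:i\ge0\}\cap[\varepsilon^2,1]$ define
$$\hat F_h(y)=\int K_h(t-y)\,Y(\mathrm dt),\quad y\in U,\qquad Q(h)=\varkappa h^{-q/2}\sqrt{\ln(1/\varepsilon)} .$$
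We use the continuous version of $\hat F_h$. The constant $\varkappa=\varkappa(d,r,K)\ge1$ is chosen in Section 5.

### 3.2. Selection rule

Let
$$\hat R_h=\max_{h'\in\mathcal H,\ h'\le h}\big[\|\hat F_h-\hat F_{h'}\|_{(q)}-2\varepsilon Q(h')\big]_+,$$
and let $\hat h$ be the largest minimizer of $\hat R_h+2\varepsilon Q(h)$ over $\mathcal H$. The estimator is
$$\hat F(x)=\Lambda(\hat F_{\hat h}),\qquad \Lambda(H)=\inf_{G\in\mathbb S}\{G(x)+C_*\|H-G\|_{(q)}\}. \tag{1}$$
By (S), $\Lambda(G)=G(x)$ for $G\in\mathbb S$, and $\Lambda$ is finite and $C_*$-Lipschitz in $\|\cdot\|_{(q)}$. In particular, $\hat F(x)$ is measurable.

### 3.3. Discussion

For a fixed unknown index space, the rate $\psi_\varepsilon(m)$ is attainable (Goldenshluger and Lepski (2008, 2009)). Its optimality is shown in Lepski and Serdyukova (2013) for $m=1$; see Serdyukova (2026) for multi-index lower bounds. The oracle inequality of Goldenshluger and Lepski involves the bias of one kernel averaged over a neighbourhood of $x$. This quantity need not be small on $\mathbb S_m$. Our lower bounds show that for $m\ge2$ no other method can overcome the difficulty.

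Varying index spaces have been studied under geometric regularity, mainly in Example 2. Wu and Maggioni (2026a) treat curves with coarsely monotone links of smoothness in $[1/2,1]$. Wu and Maggioni (2026b) obtain the $m$-dimensional rate, up to logarithms, for manifolds, under integrated loss and smoothness two; see also Kokot *et al.* (2026). For curved level sets the rates depend on $d$ (Juditsky *et al.* (2009), Saidi and Kuchibhotla (2026)).

We assume no manifold, no monotonicity and no continuity of the flats, and we know of no earlier minimax results for $\mathbb S_m$. On the other hand, several of the cited papers give practical algorithms for regression, whereas (1) is a theoretical procedure.

Several of our tools are borrowed. The choice of $\hat h$ is the method of Lepski (1990), written as a minimization in the manner of Goldenshluger and Lepski. Fitting in a norm defined by linear tests follows Nemirovski (2000), and $\Lambda$ is the extension of McShane (1934). That integrals over thin sets are estimable at the rate of their codimension is known; see Chen and Gao (2025). Lower bounds for linear functionals over non-convex classes are studied by Cai and Low (2004). The rulings of hyperboloids are classical, as is the Lipschitz behaviour of non-crossing lines, which is used for developable surfaces (Pakzad (2004)). The main new ingredients are Proposition 2 and Lemma 4.

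### 3.4. Upper bound

Put $b_h(F)=\max_{h'\in\mathcal H,\,h'\le h}\|\mathbb E_F\hat F_{h'}-F\|_\infty$.

**Theorem 1.** *Under* (S), *for every bounded continuous $F$,*
$$\mathcal R_r[\hat F;F]\le C\Big[\Delta(F,\mathbb S)+\min_{h\in\mathcal H}\{b_h(F)+\varepsilon Q(h)\}\Big],$$
*where $C$ depends only on $d,r,K$ and $C_*$.*

If $F\in\mathbb H(\alpha,L)$ and $\alpha\le l+1$, Taylor's formula gives $b_h(F)\le Ch^\alpha$. Hence
$$\mathcal R_r[\hat F;F]\le C[\Delta(F,\mathbb S)+\psi_\varepsilon(q)]. \tag{2}$$
The estimator uses neither $\alpha$ nor $L$.

## 4. Minimax rates

Write $\mathcal R^*(\mathbb S)=\inf_{\tilde F}\sup_{F\in\mathbb H\cap\mathbb S}\mathcal R_r[\tilde F;F]$. An ordinary kernel estimator gives $\mathcal R^*(\mathbb S)\le C\varphi_\varepsilon(d)$ for every $\mathbb S$.

### 4.1. Structure at the target point

**Theorem 2.** *For every $\alpha>0$,*
$$\mathcal R^*(\mathbb S_m^\circ)\asymp\begin{cases}\psi_\varepsilon(2m),&2m<d,\\ \varphi_\varepsilon(d),&2m\ge d.\end{cases}$$

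The lower bound comes from two flats through $x$ carrying conflicting values. It leaves open whether such a conflict can be hidden when every other point must have its own flat. The next theorem is our main result.

### 4.2. Structure at every point

**Theorem 3.**

(i) *For every $\alpha>0$, $\mathcal R^*(\mathbb S_1)\asymp\psi_\varepsilon(1)$. The estimator* (1) *attains this rate simultaneously for all $\alpha\le l+1$ and $L>0$.*

(ii) *If $m\ge2$, then $\mathcal R^*(\mathbb S_m)\ge c\,\varphi_\varepsilon(m+1)$ for every $\alpha>0$.*

(iii) *If $m\ge2$ and $\alpha\le1$, then*
$$c\,\varphi_\varepsilon\big(d\wedge(2m-3)\big)\le\mathcal R^*(\mathbb S_m)\le C\psi_\varepsilon(d\wedge2m).$$

*Remark 2.* Parts (i) and (ii) answer the question of Section 1 for all $d$, $m$ and $\alpha$. Moreover, $\mathcal R^*(\mathbb S_m)\asymp\varphi_\varepsilon(d)$ if $m=d-1\ge2$, and also if $\alpha\le1$ and $d\le2m-3$. Thus constancy along a line through every point reduces a planar problem to dimension one, but does not improve the rate in $\mathbb R^3$. For Lipschitz functions, flats of any dimension up to $(d-3)/2$ through every point do not improve the rate either.

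### 4.3. Approximate structure

Inequality (2) holds for $\mathbb S_m$ with $q=d\wedge2m$. No estimator satisfies such an inequality with $q<d\wedge(2m-1)$.

**Theorem 4.** *Let $m\ge2$. For every $\alpha>0$ and $A\ge1$ there is $c>0$ such that*
$$\inf_{\tilde F}\sup_{F\in\mathbb H}\big\{\mathcal R_r[\tilde F;F]-A\,\Delta(F,\mathbb S_m)\big\}\ge c\,\varphi_\varepsilon\big(d\wedge(2m-1)\big).$$

*Remark 3.* Outside the cases in Theorem 3(i) and Remark 2, we do not determine the exact exponent on $\mathbb S_m$. The gap is at most three dimensions for $\alpha\le1$, and at most one in the setting of Theorem 4. For $\alpha>1$ and exact structure, we only place the dimension between $m+1$ and $d\wedge2m$.

## 5. Proof of Theorem 1

$1^0$. Let $\xi_h(y)=\int K_h(t-y)W(\mathrm dt)$. Then $\int_T\xi_h=\int g_T\,\mathrm dW$, where $g_T(t)=\int_TK_h(t-y)\,\mathrm dy$. A ball of radius $h$ meets $T$ in measure at most $Ch^{d-q}$, so $\sup|g_T|\le Ch^{-q}$. Also $\|g_T\|_1\le C$. Therefore
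$$\operatorname{var}\int_T\xi_h=\|g_T\|_2^2\le C_1h^{-q}.$$

Put $j=d-q$, and describe $T$ by its centre $a_0$ and half-edges $a_1,\dots,a_j$. Then
$$g_T(t)=|a_1\wedge\dots\wedge a_j|\int_{[-1,1]^j}K_h\Big(t-a_0-\sum_{i=1}^j\lambda_ia_i\Big)\mathrm d\lambda .$$
As a map from a bounded subset of $\mathbb R^{d(j+1)}$ into $\mathbb L_2$, this is Lipschitz with constant $Ch^{-d/2-1}$. Since $h\ge\varepsilon^2$, Lemma A.2 gives
$$\mathbb E\|\xi_h\|_{(q)}\le C_2h^{-q/2}\sqrt{\ln(1/\varepsilon)}$$
and, for $\varkappa>C_2$,
$$\mathbb E\big[\|\xi_h\|_{(q)}-Q(h)\big]_+^r\le C\varepsilon^{-dr}\varepsilon^{(\varkappa-C_2)^2/(2C_1)} .$$
The set $\mathcal H$ has at most $C\ln(1/\varepsilon)$ elements. Hence, for $\varkappa$ large enough, $\zeta=\max_h[\|\xi_h\|_{(q)}-Q(h)]_+$ satisfies $\mathbb E\zeta^r\le C$.

$2^0$. Fix $h\in\mathcal H$. Since $Q$ decreases, $\hat R_h\le2^{d+1}b_h(F)+2\varepsilon\zeta$. The norm $\|\hat F_{\hat h}-\hat F_h\|_{(q)}$ is at most $\hat R_{\hat h}+2\varepsilon Q(h)$ if $\hat h\ge h$, and at most $\hat R_h+2\varepsilon Q(\hat h)$ otherwise. By the choice of $\hat h$, both bounds are at most $2[\hat R_h+2\varepsilon Q(h)]$. Thus
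$$\|\hat F_{\hat h}-F\|_{(q)}\le C[b_h(F)+\varepsilon Q(h)+\varepsilon\zeta].$$

$3^0$. For every $G\in\mathbb S$, the properties of $\Lambda$ give
$$|\hat F(x)-F(x)|\le C_*\|\hat F_{\hat h}-F\|_{(q)}+(2^dC_*+1)\|F-G\|_\infty .$$
Take moments, use $Q(h)\ge1$, and optimize over $G$ and $h$. □

## 6. Proofs of Theorems 2, 3 and 4

We take $x=0$. In any dimension, $\chi$ denotes a smooth function with values in $[0,1]$, equal to one near the origin and supported in the unit ball. A function on a Euclidean space is called *$m$-ruled* if every point lies on an entire flat of codimension at most $m$ on which the function is constant. This property is preserved by composition with affine maps.

### 6.1. Reduction to two profiles

**Lemma 1.** *Let $F_0,\dots,F_n$ be given, and put $D_j=F_j-F_0$. Suppose that $|D_j(0)|\ge a$ for $j\ge1$ and*
$$n^{-2}\sum_{j,k=1}^n\exp\{\varepsilon^{-2}\langle D_j,D_k\rangle_{\mathbb L_2(\mathcal D)}\}\le4. \tag{3}$$
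*Then $\max_j\mathcal R_r[\tilde F;F_j]\ge a/16$ for every estimator.*

**Proof.** Let $\bar{\mathbb P}=n^{-1}\sum_{j\ge1}\mathbb P_{F_j}$. The left side of (3) equals $\mathbb E_{F_0}(\mathrm d\bar{\mathbb P}/\mathrm d\mathbb P_{F_0})^2$. Let $E=\{|\tilde F(0)-F_0(0)|\ge a/2\}$. If $\mathbb P_{F_0}(E)\ge1/8$, we are done. Otherwise $\bar{\mathbb P}(E)\le2/\sqrt8<7/8$ by the Cauchy–Schwarz inequality. Then $\mathbb P_{F_j}(E^c)\ge1/8$ for some $j\ge1$, and on $E^c$ the error under $F_j$ is at least $a/2$. □

Call $(\Phi_0,\Phi_1)$ a *pair of profiles* on $\mathbb R^q$ if:

- $\gamma:=|\Phi_0(0)-\Phi_1(0)|>0$ and $\Phi_0-\Phi_1\in\mathbb L_2(\mathbb R^q)$;
- both functions are bounded together with all their derivatives, or $\alpha\le1$ and both are bounded and Lipschitz.

For a linear map $P:\mathbb R^d\to\mathbb R^q$ of norm at most $2$ and $\delta\le1$, consider the functions
$$t\mapsto c_0\delta^\alpha\Phi_i(Pt/\delta),\qquad i=0,1. \tag{4}$$
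They belong to $\mathbb H$ if $c_0$ is small enough, independently of $\delta$ and $P$. Indeed, their derivatives up to order $\lfloor\alpha\rfloor$ are $O(c_0)$, and those of top order have increments at most $Cc_0\delta^{\alpha-\lfloor\alpha\rfloor}\min(1,|t-t'|/\delta)$.

**Lemma 2.** *Let $(\Phi_0,\Phi_1)$ be a pair of profiles on $\mathbb R^q$, $q\le d$, and let $c_0$ be small enough.*

(i) *With $\delta^\alpha=\varphi_\varepsilon(q)$, every estimator has risk at least $c_0\gamma\delta^\alpha/16$ at one of the functions* (4).

(ii) *Suppose also that $q<d$, that $\Phi_0-\Phi_1$ has compact support, and that $\Phi_0$ does not depend on its last variable. Then the same holds with $\delta^\alpha=\psi_\varepsilon(q)$.*

**Proof.** (i) Take $Pt=(t_1,\dots,t_q)$. The squared $\mathbb L_2(\mathcal D)$-distance between the two functions is at most $Cc_0^2\delta^{2\alpha+q}\le\varepsilon^2$. Apply Lemma 1 with $n=1$.

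(ii) Let $n=\lceil\delta^{-1/2}\rceil$ and
$$P_jt=(t_1,\dots,t_{q-1},\,t_q-jt_{q+1}/n),\qquad j=1,\dots,n.$$
For $i=0$, all the $P_j$ give the same function $F_0$. For $i=1$ they give $F_1,\dots,F_n$. We have
$$\|D_j\|_2^2\le Cc_0^2\varepsilon^2\ln(1/\varepsilon)\le\varepsilon^2\ln n .$$
If $j\ne k$, then $|t_{q+1}|\le Cn\delta$ on the common support of $D_j$ and $D_k$. Hence $|\langle D_j,D_k\rangle|\le C\sqrt\delta\,\varepsilon^2\ln(1/\varepsilon)\le\varepsilon^2$. The left side of (3) is therefore at most $1+e<4$. □

### 6.2. Two constructions of ruled functions

The first construction is smooth and has hyperboloids as level sets.

**Lemma 3.** *Let $1\le k<m$. There are $m$-ruled functions $\Gamma_1,\Gamma_2$ on $\mathbb R^{m+k}$, bounded together with all their derivatives, such that*
$$\Gamma_2(0)-\Gamma_1(0)=1,\qquad|\Gamma_2(t)-\Gamma_1(t)|\le C(1+|t|^2)^{-1}.$$

**Proof.** Let $f$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. For $a=1,2$ put
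$$\Gamma_a(u,v)=f\Big(\frac{|u|^2}{a^2+|v|^2}\Big),\qquad(u,v)\in\mathbb R^m\times\mathbb R^k .$$
As a function of $(u,v,a)$, this extends to a function that is homogeneous of degree zero and smooth off the origin. Its derivatives are therefore bounded on $\{a\ge1\}$.

Given $(u_0,v_0)$, let $s=|u_0|^2/(a^2+|v_0|^2)$. Since $k+1\le m$, there is a linear isometry $O:\mathbb R^{k+1}\to\mathbb R^m$ with $u_0=\sqrt s\,O(a,v_0)$. The flat $\{u=\sqrt s\,O(a,v)\}$ has codimension $m$ and contains $(u_0,v_0)$, and $\Gamma_a=f(s)$ on it.

The two functions differ only where $|u|^2\le4+|v|^2$. There the arguments of $f$ differ by at most
$$\frac3{1+|v|^2}\le\frac{15}{1+|u|^2+|v|^2}.$$
At a point with $|u|=1$, $v=0$, we have $\Gamma_2=1$ and $\Gamma_1=0$. Translate this point to the origin. □

This decay gives square integrability in $\mathbb R^3$, but is too slow in higher dimensions. The second construction gives a compactly supported difference.

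It starts from the following observation. The median of $2N+1$ numbers stays equal to $s$ if we pair each number above $s$ with one below and rescale the pairs about $s$, even by negative factors. We let one of the numbers depend on the arrangement of the others, in a way that suitable pairings preserve. One arrangement is compatible with both choices, and this permits a local change.

**Lemma 4.** *Let $m\ge4$. There are bounded Lipschitz $m$-ruled functions $\Phi_0\ne\Phi_1$ on $\mathbb R^{2m-3}$ that coincide outside a compact set.*

**Proof.** $1^0$. *Definition.* Let $N=m-2$, and write the points of $\mathbb R^{2m-3}$ as $(w,v)\in\mathbb R^{2N}\times\mathbb R$. Put
$$z=(1,-1,\dots,1,-1)\in\mathbb R^{2N},\qquad\omega_0=v,\qquad\omega_1=v+z\cdot w-1 .$$
Let $w^-\le w^+$ be the two middle order statistics of $w$. If $w^-<w^+$, define the *pattern* $\sigma$ of $w$ by $\sigma_j=1$ for the $N$ largest coordinates and $\sigma_j=-1$ for the others.

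For $\theta\in\{0,1\}$ define the *type* $\tau\in\{0,1\}$ of such a $w$ as follows.

(a) If $\sigma\ne\pm z$, then $\tau$ is the parity of $J(\sigma)=\min\{j:\sigma_j=\sigma_{j+1}\}$.

(b) If $\sigma=\pm z$, then $\tau=0$ when $z\cdot w\ge\theta$, and $\tau=1$ otherwise.

Set
$$M_\theta(w,v)=\operatorname{median}(w_1,\dots,w_{2N},\omega_\tau)=\operatorname{median}(w^-,\omega_\tau,w^+).$$
If $w^-=w^+$, put $M_\theta=w^+$. Finally, let $\Phi_\theta=\max(-1,\min(1,M_\theta))$.

$2^0$. *Regularity.* If $\sigma=\pm z$, then
$$z\cdot w=\pm\sum_j|w_j-s|\ne0\qquad\text{for all }s\in[w^-,w^+]. \tag{5}$$
On the open set $\{w^-<w^+\}$ the pattern is locally constant. By (5), so is the type, except when $\theta=1$ and $z\cdot w=1$. At such points $\omega_0=\omega_1$, so $M_\theta$ is continuous on this set. At the remaining points continuity follows from $w^-\le M_\theta\le w^+$. Thus $M_\theta$ is a continuous selection from finitely many affine functions, and hence is Lipschitz.

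$3^0$. *Blocks.* By continuity and compactness of the Grassmannian, it suffices to find flats through a dense set of points. So fix $(w,v)$ at which $w_1,\dots,w_{2N},\omega_0,\omega_1$ are distinct, and let $\sigma$ and $\tau$ be its pattern and type. We partition $\{1,\dots,2N\}$ into blocks, on each of which $\sigma$ has sum zero.

In case (a), let $J=J(\sigma)$. Take the pairs $\{j,j+1\}$ with $j<J$ and $j\not\equiv J \pmod 2$. Each has opposite signs. Pair the remaining indices arbitrarily, again with opposite signs. Since $\sigma_J=\sigma_{J+1}$, the indices $J$ and $J+1$ lie in different pairs. Merge these two pairs. This leaves $N-1$ blocks.

In case (b), take the $N$ blocks $\{1,2\},\dots,\{2N-1,2N\}$ if $\tau=0$, and $\{2,3\},\dots,\{2N,1\}$ if $\tau=1$.

Let $\sigma'$ be obtained from $\sigma$ by reversing the signs on some blocks.

- In case (a), $\sigma'_J=\sigma'_{J+1}$, and $\sigma'_j\ne\sigma'_{j+1}$ for all $j<J$ of the opposite parity. So $\sigma'\ne\pm z$ and $J(\sigma')\equiv\tau \pmod 2$.
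- In case (b), $\sigma'_j\ne\sigma'_{j+1}$ for all $j<2N$ with $j\not\equiv\tau \pmod 2$. So either $\sigma'=\pm z$ or $J(\sigma')\equiv\tau \pmod 2$.

$4^0$. *Flats.* Let $s=M_\theta(w,v)$. Attach a real parameter $\lambda_B$ to each block $B$, and put
$$w_j(\lambda)=s+\lambda_B(w_j-s),\qquad j\in B .$$
In case (b), restrict $\lambda$ by $z\cdot w(\lambda)=z\cdot w$. This is one non-trivial affine constraint, by (5). In both cases $\lambda$ ranges over an affine space of dimension $N-1$ containing $(1,\dots,1)$.

Define $v(\lambda)$ by prescribing the value $\omega_\tau(\lambda)$ of $\omega_\tau$ at $(w(\lambda),v(\lambda))$:
$$\omega_\tau(\lambda)=\begin{cases}s,&\text{if }s=\omega_\tau,\\ s+\lambda_{B_0}(\omega_\tau-s),&\text{if }s=w_i,\text{ where }B_0\text{ is the block containing }i.\end{cases}$$
The map $\lambda\mapsto(w(\lambda),v(\lambda))$ is affine and injective. Its image is a flat through $(w,v)$ of codimension $(2N+1)-(N-1)=m$.

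We claim that $M_\theta=s$ on this flat. By continuity we may assume that no $\lambda_B$ vanishes. Put $\sigma'_j=\sigma_j\operatorname{sign}\lambda_B$ for $j\in B$. The vector $\sigma'$ has sum zero.

If $s=\omega_\tau$, then $\operatorname{sign}(w_j(\lambda)-s)=\sigma'_j$ for all $j$. If $s=w_i$, this holds for $j\ne i$, and $w_i(\lambda)=s$. In the latter case $\operatorname{sign}(\omega_\tau-s)=\sigma_i$, because $s$ is the median. Hence $\operatorname{sign}(\omega_\tau(\lambda)-s)=\sigma'_i$.

In either case $w(\lambda)$ has pattern $\sigma'$, and exactly $N$ of the numbers $w_1(\lambda),\dots,w_{2N}(\lambda),\omega_\tau(\lambda)$ lie on each side of $s$. By $3^0$, and by the constraint on $z\cdot w$ in case (b), the type of $w(\lambda)$ is still $\tau$. This proves the claim. Hence $M_\theta$ and $\Phi_\theta$ are $m$-ruled.

$5^0$. *The difference.* The types for $\theta=0$ and $\theta=1$ differ only if $\sigma=z$ and $0<z\cdot w<1$. There $M_0$ uses $\omega_0=v$, while $M_1$ uses $\omega_1\in(v-1,v)$.

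If $\Phi_0\ne\Phi_1$ at such a point, then $M_1<s<M_0$ for some $s\in(-1,1)$. It follows that $w^-<s<w^+$ and $\omega_1<s<v$. So $|v|<2$, and $|w_j|<2$ for all $j$ by (5).

Finally, at $w=z/(4N)$, $v=0$, we have $\Phi_0=0$ and $\Phi_1=-1/(4N)$. □

### 6.3. Proof of Theorem 2

The upper bounds follow from (2), Proposition 1 and the general bound $C\varphi_\varepsilon(d)$.

For the lower bounds, let $q=d\wedge2m$. For $(u,v)\in\mathbb R^m\times\mathbb R^{q-m}$ put
$$\Phi_0(u,v)=\chi(u),\qquad\Phi_1(u,v)=\chi(u)(1-\chi(v)).$$
Then $\Phi_0=1$ on $\{u=0\}$ and $\Phi_1=0$ on $\{v=0\}$. Both flats have codimension at most $m$, so all the functions (4) belong to $\mathbb S_m^\circ$. Apply Lemma 2(i) if $2m\ge d$, and Lemma 2(ii) if $2m<d$. □

### 6.4. Proof of Theorem 3

The upper bounds follow from (2) and Propositions 1 and 2. We prove the lower bounds.

(i) Apply Lemma 2(ii) with $q=1$, $\Phi_0=0$ and $\Phi_1=\chi$. This recovers the known single index bound.

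(ii) Take the $2$-ruled functions $\Gamma_1,\Gamma_2$ on $\mathbb R^3$ from Lemma 3. Their difference is square integrable. Put
$$\Phi_i(t',t'')=\Gamma_{i+1}(t')\chi(t''),\qquad(t',t'')\in\mathbb R^3\times\mathbb R^{m-2}.$$
These functions are constant along a line through each point of $\mathbb R^{m+1}$, so they are $m$-ruled. Apply Lemma 2(i) with $q=m+1$.

(iii) For $m\le4$ the bound follows from (ii). Otherwise take the functions of Lemma 4, translated so that they differ at the origin. Restrict them to a linear subspace of dimension $q=d\wedge(2m-3)$. They form a pair of $m$-ruled profiles, and Lemma 2(i) applies. □

### 6.5. Proof of Theorem 4

Let $q=d\wedge(2m-1)$, and apply Lemma 3 with $k=q-m$. Put
$$\Phi_0=\Gamma_1,\qquad\Phi_1=\Gamma_1+\chi(\cdot/R)(\Gamma_2-\Gamma_1),$$
where $R$ is so large that $\sup|\Phi_1-\Gamma_2|\le1/(32A)$. This is a pair of profiles with $\gamma=1$.

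With $\delta^\alpha=\varphi_\varepsilon(q)$, every function $F$ in (4) satisfies $A\Delta(F,\mathbb S_m)\le c_0\delta^\alpha/32$. By Lemma 2(i), every estimator has risk at least $c_0\delta^\alpha/16$ at one of them. □

## Appendix

**Proof of Proposition 1.** The case $q=d$ is trivial. Otherwise the flats of $F$ and $G$ through $x$ share a flat of dimension $d-2m$, on which $F-G$ is constant within $U$. Integrate over a cube of side $\varrho/d$ in this flat, centred at $x$. □

**Lemma A.1.** *Let $G$ be continuous on $[-R,R]^2$, with $G(s,0)=0$ for $|s|\le R$. Suppose that every point of the square lies on a line along which $G$ is constant within the square. Let $\rho=\kappa R$ with $0<\kappa\le1/16$, and let $\lambda$ be affine with $|\lambda|\le2\rho$ on $[-\rho,\rho]$. Then, with $g(u)=G(0,u)$,*
$$\Big|\frac1{2\rho}\int_{-\rho}^{\rho}[G(\lambda(v),v)-g(v)]\,\mathrm dv\Big|\le16\kappa\sup_{|u|\le2\rho}|g(u)| .$$

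**Proof.** $1^0$. Let $I=[-R/2,R/2]$ and $\ell(u,\beta)=\{(s,u+\beta s):|s|\le R\}$. If $u\in I$ and $g(u)\ne0$, a line of constancy through $(0,u)$ misses the horizontal axis within the square. Its slope thus satisfies $|\beta|<|u|/R$, and $\ell(u,\beta)$ lies in the square. Two such segments carrying different values are disjoint, so their slopes satisfy $|\beta-\beta'|\le|u-u'|/R$.

Let $Z$ be the closed set consisting of $0$ and the points of $I$ at which $g|_I$ is not locally constant. Put $\beta(0)=0$. For $u\in Z\setminus\{0\}$ choose $u_n\to u$ in $I$ such that the values $g(u_n)$ are non-zero and pairwise distinct and the corresponding slopes converge. Call the limit $\beta(u)$.

By continuity, $G=g(u)$ on $\ell(u,\beta(u))$ for $u\in Z$. Passing to the limit along terms with different values shows that $\beta$ is $1/R$-Lipschitz on $Z$. Extend $\beta$ to $I$, linearly between points of $Z$ and as a constant beyond $\min Z$ and $\max Z$.

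$2^0$. We claim that
$$G(s,u+\beta(u)s)=g(u),\qquad|s|\le R/2,\quad|u|\le R/4. \tag{6}$$
We may assume that $u\notin Z$ and, by symmetry, that $u>0$. Let $u_1\ge0$ be the nearest point of $Z$ below $u$. Let $u_2$ be the nearest one above, or $R/2$ if there is none. Then $g$ is constant on $[u_1,u_2]$.

Suppose that (6) fails at $P=(s,u+\beta(u)s)$. The point $P$ lies above $\ell(u_1,\beta(u_1))$, and its line of constancy misses that segment. So this line meets the vertical axis at a height $u'>u_1$. If $u_2\in Z$, the same argument gives $u'<u_2$.

If $u_2\notin Z$, then $\beta(u)=\beta(u_1)$. The height of the line above $\ell(u_1,\beta(u_1))$ is a positive affine function on $[-R,R]$, equal to $u-u_1$ at $s$. Its value at $0$ is therefore at most $2(u-u_1)$, so $u'\le2u\le u_2$.

In both cases $G(P)=g(u')=g(u)$, a contradiction.

$3^0$. For $|v|\le\rho$, the map $u\mapsto u+\beta(u)\lambda(v)$ fixes $0$ and has slopes in $[1-2\kappa,1+2\kappa]$. It takes the value $v$ at a unique point $\pi(v)\in[-2\rho,2\rho]$. By (6), $G(\lambda(v),v)=g(\pi(v))$.

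Since $|\lambda'|\le2$ and $|\beta|\le2\kappa$ on $[-2\rho,2\rho]$, the points $u=\pi(v)$ and $u'=\pi(v')$ satisfy
$$|(u-u')-(v-v')|\le2\kappa|u-u'|+4\kappa|v-v'| .$$
Hence $\pi$ is Lipschitz, $|\pi'-1|\le8\kappa$ almost everywhere, and $\pi(0)=0$.

Let $S=\sup_{|u|\le2\rho}|g(u)|$. Each of $\int_{-\rho}^\rho g\circ\pi$ and $\int_{-\rho}^\rho g$ is within $16\kappa\rho S$ of
$$\int_{-\rho}^{\rho}g(\pi(v))\pi'(v)\,\mathrm dv=\int_{\pi(-\rho)}^{\pi(\rho)}g(u)\,\mathrm du .$$
Dividing by $2\rho$ completes the proof. □

**Proof of Proposition 2.** $1^0$. Let $F,G\in\mathbb S_1$, $D=F-G$ and $\eta=\|D\|_{(1)}$. We may assume that $D(x)\ne0$. Put $\mathsf d(y)=\varrho-|y-x|$, and let $p$ maximize $\mathsf d^{d-1}|D|$ over $U$. Set
$$R=\mathsf d(p)/(2d),\qquad\kappa=2^{-d-5},\qquad\rho=\kappa R .$$
It suffices to prove that
$$|D(p)|\le6\eta\rho^{1-d}, \tag{7}$$
since then $\varrho^{d-1}|D(x)|\le\mathsf d(p)^{d-1}|D(p)|\le6(2d/\kappa)^{d-1}\eta$.

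Let $\Pi,\Pi'$ be hyperplanes of constancy of $F$ and $G$ through $p$. If $\Pi=\Pi'$, then (7) follows by integrating $D$ over a cube of side $2\rho$ in $\Pi$ centred at $p$.

Otherwise choose an orthonormal basis $e_3,\dots,e_d$ of the direction space of $\Pi\cap\Pi'$. Complete it to an orthonormal basis for $\Pi$ by $e_2$, and to one for $\Pi'$ by $e_1$. In the affine coordinates $p+\sum t_ie_i$ we have $\Pi=\{t_1=0\}$ and $\Pi'=\{t_2=0\}$. The coordinate cube $[-R,R]^d$ lies within distance $\mathsf d(p)/2$ of $p$. By the choice of $p$,
$$|D|\le2^{d-1}|D(p)|\quad\text{on this cube}. \tag{8}$$

Let $T$ and $T'$ be the intersections of $\Pi$ and $\Pi'$ with $[-\rho,\rho]^d$. Both are Euclidean cubes of side $2\rho$. Write $A_T$ for the average over $T$.

$2^0$. We show that for every $y\in T'$,
$$|F(y)-F(p)|\le2\eta\rho^{1-d}+\tfrac12|D(p)|. \tag{9}$$
Assume that $F(y)\ne F(p)$. A hyperplane of constancy of $F$ through $y$ then misses $\Pi$ within $[-R,R]^d$. So it is a graph $t_1=\lambda(t_2,\dots,t_d)$, where $\lambda$ is affine and has no zero on $[-R,R]^{d-1}$. Thus $R\sum_i|\partial_i\lambda|\le|\lambda(0)|$.

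The graph contains $y$, so $(1-\kappa)|\lambda(0)|\le\rho$. Consequently $|\lambda|\le2\rho$ on $[-\rho,\rho]^{d-1}$ and $\sum_i|\partial_i\lambda|\le2\kappa$. The part $T_y$ of the graph over $[-\rho,\rho]^{d-1}$ is a parallelepiped in $U$ of measure at least $[2\rho(1-2\kappa)]^{d-1}\ge\rho^{d-1}$. Hence the averages of $D$ over $T$, $T'$ and $T_y$ are at most $\eta\rho^{1-d}$ in absolute value.

Fix $t_3,\dots,t_d\in[-\rho,\rho]$ and regard $G-G(p)$ as a function of $(t_1,t_2)$. It vanishes for $t_2=0$. A hyperplane through a point of this slice contains a line of the slice through that point, so Lemma A.1 applies.

On $\Pi$ we have $G-G(p)=D(p)-D$, which is at most $2^d|D(p)|$ in absolute value by (8). Averaging the conclusion of the lemma over $t_3,\dots,t_d$ gives
$$|A_{T_y}G-A_TG|\le16\kappa\,2^d|D(p)|=\tfrac12|D(p)| .$$
Since $F(y)-F(p)=A_{T_y}F-A_TF$, this proves (9).

$3^0$. The function $G$ is constant on $T'$, so $D(y)-D(p)=F(y)-F(p)$ there. Averaging over $T'$ and using (9), we obtain $|D(p)|\le3\eta\rho^{1-d}+\frac12|D(p)|$. This is (7). □

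The following standard facts can be found in Adler and Taylor (2007).

**Lemma A.2 (Dudley; Borell, Tsirelson and Sudakov).** *Let $X$ be a separable centred Gaussian process with variances at most $\bar\sigma^2$ and covering numbers $\mathcal N(\cdot)$ in its intrinsic semi-metric. Then*
$$\mathbb E\sup|X|\le C\Big(\bar\sigma+\int_0^{2\bar\sigma}\sqrt{\ln\mathcal N(u)}\,\mathrm du\Big).$$
*If this is finite, then $\mathbb P\{\sup|X|>\mathbb E\sup|X|+u\}\le e^{-u^2/(2\bar\sigma^2)}$ for all $u>0$.*
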